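# Playing a Mean-Field Equilibrium Without Learning It

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning algorithms for mean-field games return an estimate of the equilibrium policy, but an agent only needs actions drawn from that policy. We determine the cost of drawing them in the entropy-regularized setting of MF-TRPO (Ocello et al., 2025), where the game is unknown and is reached through reset and step calls.

Under the assumptions of that work, the equilibrium can be played *exactly*. The number $N_T$ of calls spent on the first $T$ actions satisfies $\mathbb P(N_T>n)\le C\sqrt{T/n}$, with $C$ polynomial in the parameters. This tail is optimal up to the constant, and no amount of smoothness improves its exponent.

Smoothness does help under a hard budget. If the game depends on the population in an $\alpha$-Hölder way, the minimax exploitability with $n$ calls per action is of exact order $(n\log n)^{-\alpha}$. A policy that must be written down cannot do better than $1/n$.

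## 1. Introduction

Mean-field games (MFG) describe a large population through one agent who reacts to the distribution of the others. When the dynamics are unknown, a mean-field Nash equilibrium (MFNE) has to be reached by simulation. The usual goal is to estimate it, which leaves a positive exploitability after any finite number of samples.

The sample-based MF-TRPO algorithm of Ocello et al. (2025) suggests another goal. It reaches an $\varepsilon$-MFNE with $\widetilde O(\varepsilon^{-6})$ calls, and it handles both parts of the equilibrium through sampling routines. Its policy is a mixture that is drawn from without being computed, and states of the population are produced by replaying earlier policies after a reset. This leads to the following question.

> If a routine that draws from the equilibrium is all that is required, how many calls does it need? Can its law be exactly right?

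The obstacle is that each step call must be given a population $\mu$. The equilibrium population $\mu_\star$ is unknown, so typically no call is ever made at $\mu_\star$. The way the game depends on $\mu$ is also unknown.

**Related works.** Finite-sample results for stationary MFG concern estimates of the equilibrium (Guo et al., 2019; Anahtarci et al., 2023; Yardim et al., 2023; Akbas et al., 2026). Their error cannot beat the parametric order $n^{-1/2}$.

Exact sampling from an unknown source is the subject of Bernoulli factories, which turn $p$-coins into an $f(p)$-coin for a *known* function $f$ (Keane and O'Brien, 1994). For one output, the number of tosses has tail $n^{-1/2}$ if $f$ is Lipschitz (Nacu and Peres, 2005), and $n^{-\alpha/2}$ if $f\in C^\alpha$ with $\alpha\notin\mathbb N$ (Holtz et al., 2011). Our target is instead a fixed point of an *unknown* map, and the answer is different. Appendix A gives further comparisons and credits.

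**Contributions.**

1. `Exact-Play` follows the equilibrium policy exactly, and its first $T$ actions cost $O(T)$ calls in probability (Theorem 4.1). It rests on a general conversion of root-$n$ estimators into exact samplers (Proposition 4.2).
2. `Budget-Play` implements an $\varepsilon$-MFNE policy with $O(\varepsilon^{-1/\alpha}/\log(1/\varepsilon))$ calls per action (Theorem 5.1). The Lipschitz setting of Ocello et al. is $\alpha=1$.
3. Both bounds are optimal, including the logarithm. Moreover, every exact method has $\mathbb E\sqrt{N_1}=\infty$ on some game, however smooth the class (Theorems 6.1 and 6.2).

## 2. Framework

**Notations.** We write $\mathcal P(\mathcal X)$ for the distributions on a finite set, $|\cdot|$ for the Euclidean norm and $B(x,r)$ for a closed ball. For random variables, $\|\cdot\|_{L^q}$ is the $L^q$ norm. Total variation is half the $\ell_1$ distance.

**Problem formulation.** The finite sets $\mathcal S$ and $\mathcal A$ have at least two elements each. A game is a map
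$$F:\mathcal P(\mathcal S)\to\Theta:=(\mathcal P(\mathcal S)\times[0,1])^{\mathcal S\times\mathcal A},\qquad F(\mu)=\big(\mathsf P(\cdot|s,a,\mu),\mathsf r(s,a,\mu)\big)_{s,a}.$$
Fix $\gamma\in[0,1)$ and $\eta>0$. Against a frozen population $\mu$, an agent started from $\xi$ maximizes
$$J(\pi,\mu,\xi)=\mathbb E\sum_{t\ge0}\gamma^t\big[\mathsf r(s_t,a_t,\mu)-\eta\log\pi(a_t|s_t)\big].$$
Entropy is a bonus here, as in the policy update and Bellman equation of Ocello et al. The best response is $\pi_\mu(\cdot|s)=\operatorname{softmax}(Q_\mu(s,\cdot)/\eta)$, where
$$Q_\mu(s,a)=\mathsf r(s,a,\mu)+\gamma\sum_{s'}\mathsf P(s'|s,a,\mu)\,\eta\log\sum_{a'}e^{Q_\mu(s',a')/\eta}.\tag{1}$$
Optimal values lie between $0$ and $\bar Q=(1+\eta\log|\mathcal A|)/(1-\gamma)$. Hence $\pi_\mu\ge\pi_0:=e^{-\bar Q/\eta}/|\mathcal A|$. The state kernel under $\pi$ is $\mathsf P_\mu^\pi$, and its stationary law is $\lambda_{\pi,\mu}$.

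**Interactions with the environment.** A *reset* call draws the simulator's state from $\nu$. A *step* call takes $(a,\mu)$, returns the reward, and moves the state according to $\mathsf P(\cdot|s,a,\mu)$. We count calls only. Real arithmetic and internal randomness are free.

A *probe* at $\mu$ goes through all pairs $(s,a)$, resetting until $s$ appears and then stepping with $(a,\mu)$. It returns a random element of $\Theta$ with mean $F(\mu)$.

**Nash equilibrium and exploitability.** An MFNE is a pair with $\pi_\star=\pi_{\mu_\star}$ and $\mu_\star=\mu_\star\mathsf P_{\mu_\star}^{\pi_\star}$. Following Ocello et al., put
$$\phi(\pi,\mu)=J(\pi_\lambda,\lambda,\lambda)-J(\pi,\lambda,\lambda),\qquad\lambda=\lambda_{\pi,\mu},$$
and call $(\pi,\mu)$ an $\varepsilon$-MFNE if $\phi(\pi,\mu)\le\varepsilon$.

**Samplers.** A *sampler* receives a state $s$, calls the simulator and returns an action. An agent who runs it afresh at each decision follows the Markov policy $\pi(a|s)=\mathbb P(\text{the sampler returns }a)$.

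An *exact stream* receives states $s_1,s_2,\dots$, each of which may depend on its earlier answers. It answers $a_t$ after almost surely finitely many calls. The law of $a_t$ given $(s_1,a_1,\dots,s_t)$ must be $\pi_\star(\cdot|s_t)$. We write $N_T$ for the number of calls spent on the first $T$ answers.

In both definitions, probabilities include the randomness of the simulator. This distinguishes playing a policy from estimating it.

## 3. Assumptions

The constants below are known to the algorithms.

**A-1($\alpha$).** Let $\alpha\ge1$, $\ell=\lceil\alpha\rceil-1$ and $L\ge1$. Each coordinate of $F$ has derivatives up to order $\ell$ bounded by $L$. Its derivative of order $\ell$ is $(\alpha-\ell)$-Hölder with constant $L$.

**A-2.** For some integer $M\ge1$ and $\tau\in(0,1)$, the map $G(\mu)=\mu-\mu(\mathsf P_\mu^{\pi_\mu})^M$ is $\tau$-strongly monotone:
$$\langle G(\mu)-G(\mu'),\mu-\mu'\rangle\ge\tau|\mu-\mu'|^2.$$

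**A-3.** Every $\mathsf P_\mu^\pi$ has a unique stationary law. For some $C_{\rm Erg}\ge1$ and $\rho\in(0,1)$, and all $\xi,\mu,t$,
$$\|\xi(\mathsf P_\mu^{\pi_\mu})^t-\lambda_{\pi_\mu,\mu}\|_{\rm TV}\le C_{\rm Erg}\rho^t.$$

**A-4.** $\min_s\nu(s)\ge\nu_0>0$.

For $\alpha=1$ these are the Lipschitz, $M$-step monotonicity, mixing and concentrability assumptions of Ocello et al. Testing their concentrability condition at $\mu=\delta_s$ shows that it is equivalent to A-4. An MFNE exists by Brouwer's theorem, and it is unique because $G(\mu_\star)=0$.

Let $\mathcal G_\alpha$ be the class of games satisfying the four assumptions with given constants. Unless stated otherwise, $c,C>0$ depend only on the class. *Polynomial* means bounded by a polynomial in $|\mathcal S|,|\mathcal A|,M,L,\eta,1/\eta,1/\tau,1/(1-\gamma)$ and $1/\nu_0$.

Both samplers start from an ordinary estimator. For $\theta\in\Theta$, let $Q[\theta]$ solve (1) with parameters $\theta$, and let $\mathsf P[\theta]$ be the state kernel of its softmax policy. Let $\Lambda\ge1$ be a polynomial Lipschitz constant of $G$ (Lemma E.1). Put $\beta=\tau/\Lambda^2$ and $\varrho=(1-\tau^2/\Lambda^2)^{1/2}$.

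> **Algorithm 1: `Estimate`$(n)$**
> 1. Let $\hat\mu_0$ be uniform, and let $I\ge0$ be minimal with $\varrho^I\le n^{-1/2}$.
> 2. For $i=1,\dots,I$, let $\theta_i$ be the average of $\lceil n\varrho^{I-i}\rceil$ probes at $\hat\mu_{i-1}$. Set $\hat\mu_i=(1-\beta)\hat\mu_{i-1}+\beta\hat\mu_{i-1}\mathsf P[\theta_i]^M$.
> 3. Return $\hat\mu=\hat\mu_I$ and $\hat Q=Q[\theta]$, where $\theta$ is the average of $n$ probes at $\hat\mu$.

This is the population update of MF-TRPO with growing batches and a plug-in best response. The next two facts use standard arguments, given in Appendix E.

**Proposition 3.1.** *There is a polynomial $C_0$ such that, on $\mathcal G_1$, `Estimate`$(n)$ uses at most $C_0n$ probes and*
$$\mathbb E\exp\Big(n\big(|\hat\mu-\mu_\star|+\|\hat Q-Q_{\mu_\star}\|_\infty\big)^2/C_0^2\Big)\le2.$$

**Proposition 3.2.** *On $\mathcal G_1$,*
$$\phi(\pi,\mu)\le C\Big(\max_s\|\pi(\cdot|s)-\pi_\star(\cdot|s)\|_{\rm TV}+|\mu-\mu_\star|\Big)^2.$$

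An explicit policy can therefore reach expected exploitability $O(1/n)$. This order cannot be improved for any $\alpha$ (Remark D.2), so it is the benchmark for sampling.

## 4. Exact algorithm: `Exact-Play`

**Theorem 4.1.** *There are a stream that is exact on $\mathcal G_1$ and a polynomial $C$ such that*
$$\mathbb P(N_T>n)\le C\sqrt{T/n}\qquad\text{for all }T,n\ge1.$$
*If a bound $\min_s\mu_\star(s)\ge\mu_{\min}>0$ is known, the same holds for independent draws from $\mu_\star$, with $C$ also polynomial in $1/\mu_{\min}$.*

The resulting play has exploitability zero. The Borel–Cantelli lemma along powers of two also gives $N_T=O(T\log^3T)$ almost surely.

Drawing actions independently with tail $n^{-1/2}$ would cost about $T^2$ calls. We instead draw the action *counts* of a whole block and then shuffle the block. The main step applies to any simulator. Write $\sigma(v)=1/(1+e^{-v})$.

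**Proposition 4.2.** *Let $v\in\mathbb R$ be unknown. Suppose that, for each $n\ge1$, a repeatable procedure of cost at most $c_\circ n$ returns $\hat v_n$ with $\mathbb E e^{n(\hat v_n-v)^2}\le2$. Then a variable with law exactly $\operatorname{Bin}(T,\sigma(v))$ can be drawn at a cost $N$ satisfying*
$$\mathbb E\min(N,n)\le C\sqrt{c_\circ Tn}\qquad\text{for all }n\ge1,$$
*where $C$ is absolute.*

For $z\in\{0,\dots,T\}$, let
$$b(z)=\binom Tz\Big(\frac zT\Big)^z\Big(1-\frac zT\Big)^{T-z},\qquad\psi_v(z)=1+T\operatorname{kl}(z/T,\sigma(v)),$$
where $\operatorname{kl}$ is binary relative entropy. The binomial probability of $z$ equals $e\,b(z)e^{-\psi_v(z)}$. Let $n_k=4^kT/\epsilon^2$, where $1/\epsilon$ is a large absolute integer. The quantities below are functions of $z$, and operations on them are pointwise.

> **Algorithm 2: `Exact-Binomial`$(T)$**
>
> *Subroutine* `Level`$(k)$:
> 1. From fresh estimates, form $A_j=\exp(-(1+2^{-j})\psi_{\hat v_{n_j}})$ for $j=k-1,k$, with $A_{-1}=0$. Form the cap $B_k=2^{2-k}\exp(-\psi_{\hat v_{n_k}}/2)$.
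> 2. If $k\ge1$, run `Level`$(k-1)$ three times independently, and let $\bar R$ be the average of the three remainders. If $k=0$, let $\bar R=0$.
> 3. Set $V_k=A_k-A_{k-1}+\bar R$. Return $Y_k=\min(\max(V_k,0),B_k)$ and the remainder $R_k=V_k-Y_k$.
>
> *Main loop:* draw $k\ge0$ with probability $2^{-k-1}$ and run `Level`$(k)$. Return each $z$ with probability $2^kb(z)Y_k(z)/128$. With the remaining probability, start again.

Clipping makes the weights valid probabilities, and the remainder passes the clipping bias to the next level. Three copies are few enough to keep the cost of level $k$ at $O(4^k)$. Because the remainder is usually zero, three copies also suffice to shrink its $L^4$ norm by more than a factor of two.

`Exact-Play` keeps a queue of actions for each state and refills it with blocks of sizes $1,2,4,\dots$. The proofs are in Appendix B.

## 5. Fixed-budget approximation: `Budget-Play`

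**Theorem 5.1.** *For each $\alpha\ge1$ and $n\ge2$, there is a sampler that never makes more than $n$ calls and whose policy $\pi_n$ satisfies, on $\mathcal G_\alpha$,*
$$\max_s\|\pi_n(\cdot|s)-\pi_\star(\cdot|s)\|_{\rm TV}\le C(n\log n)^{-\alpha/2},\qquad\phi(\pi_n,\mu_\star)\le C(n\log n)^{-\alpha}.$$
*If $\mu_{\min}$ is known, $n$ calls also suffice to draw a state from a law $\mu_n$ within $C(n\log n)^{-\alpha/2}$ of $\mu_\star$. Then $\phi(\pi_n,\mu_n)\le C(n\log n)^{-\alpha}$, with $C$ also depending on $\mu_{\min}$.*

Fix $s$ and put $\Psi(\mu)=\pi_\mu(\cdot|s)$. Identify the affine hull of $\mathcal P(\mathcal S)$, and its direction space, isometrically with $\mathbb R^d$, where $d=|\mathcal S|-1$. The sampler estimates a smoothed root-counting integral,
$$\Psi(\mu_\star)\approx\int\Psi(x)\,h^{-d}K(G(x)/h)\det DG(x)\,dx.$$
A Fourier representation of $K$ lets us take the bandwidth $h$ *below* the statistical resolution $n^{-1/2}$.

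The construction has three ingredients.

- The kernel is $K(y)=\int\widehat K(\omega)e^{i\langle\omega,y\rangle}d\omega$. Here $\widehat K$ is smooth, real, even, supported in $B(0,1)$ and equal to $(2\pi)^{-d}$ near $0$. Thus $K$ is a Schwartz function with integral one and vanishing higher moments.
- The mollifier $\varphi$ is smooth and supported in $B(0,1)$. It has integral one and vanishing moments of orders $1,\dots,\ell$. It is nonnegative if $\alpha=1$.
- Lemma C.1 supplies estimates $Z_m=(Z_m^G,Z_m^\Psi)$ of $(G,\Psi)$ with very small bias, each from $O(m)$ probes.

Let $v_d$ be the volume of $B(0,1)$. For a small constant $c_0$, set
$$\kappa=\tfrac1{16(d+1)},\quad\delta=n^{-1/2+\kappa},\quad h=(c_0n\log n)^{-1/2},\quad m=\lceil n^{1/4}\rceil,\quad\bar N=n^{3/4}.$$
All draws below are fresh, and $\Omega,U_j,U_j'$ are uniform on $B(0,1)$.

> **Algorithm 3: `Budget-Play`$(s,n)$**
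> 1. Run `Estimate`$(n)$ and set $\hat\Psi=\operatorname{softmax}(\hat Q(s,\cdot)/\eta)$.
> 2. Draw $X$ uniformly in $B(\hat\mu,\delta)$, a frequency $\Omega$, and $N\sim\operatorname{Poisson}(\bar N)$.
> 3. With $g_j=v_d\varphi(U_j)Z_m^G(X-hU_j)$, set $\mathcal E=\prod_{j\le N}\big(1+i\langle\Omega,g_j\rangle/(\bar Nh)\big)$.
> 4. Let $\mathsf D$ have columns $v_dh^{-1}\partial_j\varphi(U_j')Z_n^G(X-hU_j')$, for $j=1,\dots,d$.
> 5. Set $Y=\hat\Psi+v_d^2(\delta/h)^d\,\widehat K(\Omega)\operatorname{Re}(\mathcal E)\det(\mathsf D)\,\big(Z_n^\Psi(X)-\hat\Psi\big)$.
> 6. Draw an action from the Euclidean projection of $Y$ onto $\mathcal P(\mathcal A)$.

The proof, including the enforcement of the hard budget, is in Appendix C.

## 6. Lower bounds

**Theorem 6.1.**

*(a) Every stream that is exact on $\mathcal G_1$ satisfies, for every $T\ge1$,*
$$\limsup_{n\to\infty}\sqrt{n/T}\,\sup_{\mathcal G_1}\mathbb P(N_T>n)\ge c.$$

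*(b) For every $\alpha\ge1$ and every stream that is exact on $\mathcal G_\alpha$, some game in $\mathcal G_\alpha$ has $\mathbb E\sqrt{N_1}=\infty$. This game can be chosen with a constant transition kernel and rewards linear in $\mu$.*

Hence, for every $\alpha$, exact play with $\mathbb EN_T^q<\infty$ throughout $\mathcal G_\alpha$ is possible if and only if $q<1/2$.

The cost in (b) comes from not knowing how the transitions depend on the population. If the kernel of those games were known to be constant, the task would be an analytic Bernoulli factory, which has exponential tails (Nacu and Peres, 2005, Theorem 2).

**Theorem 6.2.** *Let $\alpha\ge1$ and let $n$ be large. For every sampler limited to $n$ calls, there is a game in $\mathcal G_\alpha$ on which its policy $\pi$ satisfies*
$$\max_s\|\pi(\cdot|s)-\pi_\star(\cdot|s)\|_{\rm TV}\ge c(n\log n)^{-\alpha/2},\qquad\inf_\mu\phi(\pi,\mu)\ge c(n\log n)^{-\alpha}.$$

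The proofs are in Appendix D.

## 7. Conclusion

The three ways of delivering an equilibrium have the following optimal orders on $\mathcal G_\alpha$.

| Output | Exploitability | Calls |
|---|---|---|
| Explicit policy | $\varepsilon$, in expectation | $\Theta(1/\varepsilon)$, once |
| Fixed-budget sampler | $\varepsilon$ | $\Theta(\varepsilon^{-1/\alpha}/\log(1/\varepsilon))$ per action |
| Exact stream | $0$ | tail $O(\sqrt{T/n})$, with optimal exponent $1/2$ |

The constant for exact play is polynomial. The constant in Theorem 5.1 may be exponential in the parameters, and we leave open whether it can be made polynomial.

# Appendix

Appendix A places the techniques in the literature. Appendices B and C analyze the two algorithms, and Appendix D proves the lower bounds. Appendix E collects the supporting estimates.

## A. Related works

**Exact sampling.** Bernoulli factories have been extended to exponential weights of unknown means (Dughmi et al., 2017) and to dice (see Taylor, 2026, for query tails). These works treat known functions of finitely many unknown probabilities. Proposition 4.2 needs only an estimator, so it applies to a continuum of adaptively queried distributions.

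Writing the target as a series of nonnegative terms, each correcting the earlier ones, goes back to Keane and O'Brien (1994). Drawing a random level is the debiasing device of Rhee and Glynn (2015). It generally produces signed estimates, an obstacle studied by Jacob and Thiery (2015). Tempering the binomial weights and carrying averaged remainders is how we overcome it.

**Bias reduction.** Frikha and Huang (2015) apply Richardson–Romberg extrapolation to stochastic approximation. Asi et al. (2021) obtain nearly unbiased minimizers at logarithmic expected cost, but their estimates do not stay bounded and cannot serve directly as probabilities.

Algorithm 3 combines the change of variables behind the Kac–Rice formula, deconvolution kernels (Stefanski and Carroll, 1990) and the Poisson estimator (see Beskos et al., 2006). The gain from $n$ to $n\log n$ resembles the one in entropy estimation (Wu and Yang, 2016).

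**Lower bounds.** Lemma D.1 is a form of an inequality of Lorentz (1963). The dyadic decomposition for Theorem 6.1(a) follows Holtz et al. (2011, Theorem 13). Theorem 6.1(b) is related in spirit to Liu and Brown (1993).

## B. Exact algorithm

**Lemma B.1.** *For all $v$ and $T$, $\sum_zb(z)e^{-\psi_v(z)/2}\le32$.*

*Proof.* The terms $z=0$ and $z=T$ contribute at most $2$. For the others, Stirling's bounds give $b(z)\le\min(z,T-z)^{-1/2}$. Relative entropy dominates squared Hellinger distance, so $\psi_v(z)\ge(\sqrt z-y)^2$ with $y=\sqrt{T\sigma(v)}$.

The integers with $j\le\sqrt z<j+1$ have $\sum z^{-1/2}\le3$. Hence the terms $1\le z\le T/2$ contribute at most $3(1+2\sum_{i\ge0}e^{-i^2/2})<15$. The remaining terms are symmetric. ∎

Since $0\le Y_k\le B_k$, the output probabilities in Algorithm 2 sum to at most one.

**Lemma B.2.** *Let $\bar R$ be the average of three independent copies of $R$. If $\mathbb P(R\ne0)\le2^{-8}$, then $\|\bar R\|_{L^4}\le0.45\|R\|_{L^4}$.*

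*Proof.* Let $I_i=\mathbf 1\{R^{(i)}\ne0\}$. Hölder's inequality gives $|\sum_iR^{(i)}|^4\le(\sum_iI_i)^3\sum_i|R^{(i)}|^4$. In the term $i=1$, use $\sum_iI_i\le(1+I_2)(1+I_3)$, and argue likewise for the other two. Independence then gives
$$\mathbb E\bar R^4\le\frac{(1+7/256)^2}{27}\,\mathbb ER^4\le0.45^4\,\mathbb ER^4.\qquad∎$$

### B.1. Proof of Proposition 4.2

Constants in this proof are absolute, and $\epsilon\le1/8$. Fix $z$ and omit it. Write
$$\psi=\psi_v\ge1,\qquad u_k=2^{-k}\psi,\qquad a_k=e^{-\psi-u_k},\qquad d_k=a_k-a_{k-1},$$
with $a_{-1}=0$. For $k\ge1$ we have $e^\psi d_k=e^{-u_k}-e^{-2u_k}$, while $e^\psi d_0=e^{-u_0}$ and $u_0\ge1$. Therefore
$$0\le e^\psi d_k\le u_ke^{-u_k},\qquad e^\psi d_k\ge u_k/8\ \text{ if }u_k\le1.\tag{2}$$

**Step 1: estimation error.** Put $\xi=\sqrt{n_k}|\hat v_{n_k}-v|$ and $\hat\psi=\psi_{\hat v_{n_k}}$. The derivative of $v\mapsto\psi_v$ is $T\sigma(v)-z$. By Pinsker's inequality it is at most $\sqrt{T\psi/2}$ in absolute value. The second derivative lies in $[0,T/4]$. Hence
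$$|\hat\psi-\psi|\le\epsilon2^{-k}\xi\sqrt{\psi/2}+\epsilon^24^{-k}\xi^2/8\le\tfrac12\epsilon2^{-k}(\psi+\xi^2).\tag{3}$$
It follows that $|\log(A_k/a_k)|\le\epsilon(u_k+2^{-k}\xi^2)$. Using $|e^y-1|\le|y|e^{|y|}$, $2^{-k}\le u_k$ and $\mathbb Ee^{\xi^2}\le2$, we get
$$e^\psi\|A_k-a_k\|_{L^4}\le\epsilon u_ke^{-(1-\epsilon)u_k}\big\|(1+\xi^2)e^{\epsilon\xi^2}\big\|_{L^4}\le C\epsilon u_ke^{-u_k/2}.\tag{4}$$

Let $E_k=\{B_k<2u_ke^{-\psi}\}$. Since $4e^{\psi/4}\ge2\psi$, this event forces $\hat\psi>3\psi/2$. By (3), it then forces $\xi^2>1/\epsilon-1$. Thus $\mathbb P(E_k)^{1/4}\le C\epsilon$.

**Step 2: the remainders vanish.** Define
$$W_k=e^\psi|V_k-d_k|+u_ke^{-u_k}\mathbf 1_{E_k},\qquad w_k=\|W_k\|_{L^4}.$$
We have $|R_k|=\operatorname{dist}(V_k,[0,B_k])$, and $d_k\in[0,B_k]$ outside $E_k$. So (2) gives $e^\psi|R_k|\le W_k$.

Suppose $u_k\le1$ and $W_k<u_k/8$. Then $E_k$ fails and $0<e^\psi V_k<2u_k$, so $R_k=0$. By Markov's inequality,
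$$\mathbb P(R_k\ne0)\le(8w_k/u_k)^4\qquad\text{if }u_k\le1.\tag{5}$$
Next, $V_k-d_k=(A_k-a_k)-(A_{k-1}-a_{k-1})+\bar R$. Step 1 therefore yields an absolute $C_1$ with
$$w_k\le C_1\epsilon u_ke^{-u_k/2}+e^\psi\|\bar R\|_{L^4}.\tag{6}$$
The last term is zero for $k=0$ and at most $w_{k-1}$ otherwise. Fix $\epsilon$ so that $C_1\epsilon\le1/320$.

Let $k_0$ be the first index with $u_{k_0}\le1$. Then $u_{k_0}>1/2$. Since $ue^{-u/2}\le2\int_{u/2}^ue^{-t/2}dt$, we have $\sum_ku_ke^{-u_k/2}\le4$. Summing (6) gives $w_{k_0}\le1/80\le u_{k_0}/32$.

Now suppose $k\ge k_0$ and $w_k\le u_k/32$. By (5), Lemma B.2 applies to $R_k$, and (6) gives
$$w_{k+1}\le\frac{u_{k+1}}{320}+0.45\cdot\frac{2u_{k+1}}{32}=\frac{u_{k+1}}{32}.$$
By induction $w_k\to0$, and so $\mathbb ER_k\to0$.

**Step 3: exactness.** By construction, $\mathbb EY_k=\mathbb EA_k-\mathbb EA_{k-1}+\mathbb ER_{k-1}-\mathbb ER_k$, with $R_{-1}=0$. By (4) and Step 2,
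$$\sum_{j\le k}\mathbb EY_j=\mathbb EA_k-\mathbb ER_k\longrightarrow e^{-\psi}.$$
One pass of the main loop therefore returns $z$ with probability $b(z)e^{-\psi_v(z)}/256$. This is the binomial probability divided by $256e$. The output has the required law, and the number of passes is geometric with mean $256e$.

**Step 4: cost.** The worst-case cost of `Level`$(k)$ satisfies $c_k\le c_\circ(n_k+n_{k-1})+3c_{k-1}$, so $c_k\le5c_\circ n_k$. The cost of one pass, truncated at $n$, has mean at most
$$\sum_k2^{-k-1}\min(5c_\circ n_04^k,n)\le C\sqrt{c_\circ Tn}.$$
Subadditivity of $\min(\cdot,n)$ and Wald's identity finish the proof. ∎

### B.2. Proof of Theorem 4.1

Order the actions and fix $s$. For each action $a$ but the last, the probability of $a$ given that the action is at least $a$ equals $\sigma(v_a)$, where
$$v_a=Q_{\mu_\star}(s,a)/\eta-\log\sum_{a'>a}e^{Q_{\mu_\star}(s,a')/\eta}.$$
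This expression is $2/\eta$-Lipschitz in $Q$. Proposition 3.1 thus supplies the estimator required by Proposition 4.2, with polynomial $c_\circ$ and cost measured in probes.

Draw the counts of a block one action at a time. Each is binomial on the number of positions still unassigned. A uniform shuffle then gives independent draws from $\pi_\star(\cdot|s)$. All blocks use fresh randomness, so the queues are independent i.i.d. sequences and the stream is exact.

The first $T$ requests open only blocks of size at most $T$. By subadditivity, their total number of probes $N'$ satisfies
$$\mathbb E\min(N',n)\le C|\mathcal S||\mathcal A|\sum_{2^j\le T}\sqrt{c_\circ2^jn}\le C'\sqrt{Tn},$$
with $C'$ polynomial. The number of calls in a probe is independent of its output and has mean at most $c_1=|\mathcal S||\mathcal A|(1+1/\nu_0)$. Conditional Jensen gives $\mathbb E\min(N_T,n)\le c_1\mathbb E\min(N',n)$. Markov's inequality gives the tail bound.

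For $\mu_\star$, use the same construction with the estimates $\max(\hat\mu(s),\mu_{\min})$. On this range the logits are $2/\mu_{\min}$-Lipschitz. ∎

## C. Fixed-budget algorithm

Write $H=(G,\Psi)$. By Lemma E.1, its $C^\alpha$ norm is bounded. Since $\mu_\star$ may lie on the boundary of the simplex, we first extend $H$.

**Lemma C.1.** *Fix an integer $p\ge1$. There are $r_0>0$ and an extension of $H$ to $\mathbb R^d$ with the following properties, uniformly on $\mathcal G_\alpha$.*

1. *On $B(\mu_\star,r_0)$, the $C^\alpha$ norm of $H$ is bounded and $G$ is $\tau/4$-strongly monotone.*
2. *For all $x$ and $m$, at most $Cm$ probes give a random vector $Z_m(x)$ such that, for all $q\ge1$,*
$$|Z_m(x)-H(x)|\le C,\quad\|Z_m(x)-H(x)\|_{L^q}\le C_qm^{-1/2},\quad|\mathbb EZ_m(x)-H(x)|\le Cm^{-p}.$$

*Proof.* **Inside the simplex.** Here $H(x)=f(F(x))$, where $f=f_x$ is a known smooth function on $\Theta$ with derivatives bounded uniformly in $x$. Let $\theta_m$ be the average of $m$ probes. Its centered mixed moments are polynomials in $1/m$ with bounded coefficients. Taylor expansion to order $2p-1$ gives
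$$\mathbb Ef(\theta_m)=H(x)+\sum_{i=1}^{p-1}a_i(x)m^{-i}+O(m^{-p}).$$
Choose $c_1,\dots,c_p$ with $\sum_jc_j=1$ and $\sum_jc_jj^{-i}=0$ for $1\le i<p$. Then $Z_m=\sum_jc_jf(\theta_{jm})$ satisfies property 2.

**Extension for $\alpha=1$.** Let $\Pi$ be the projection onto the simplex. Set
$$\Psi(x)=\Psi(\Pi x),\qquad G(x)=G(\Pi x)+(\Lambda^2/\tau)(x-\Pi x).$$
The second formula is the usual normal map. Write $y=\Pi x-\Pi x'$ and $w=x-x'-y$. Firm nonexpansiveness gives $\langle y,w\rangle\ge0$, so
$$\langle G(x)-G(x'),x-x'\rangle\ge\tau|y|^2-\Lambda|y||w|+\frac{\Lambda^2}\tau|w|^2\ge\frac\tau2(|y|^2+|w|^2)\ge\frac\tau4|x-x'|^2.$$

**Extension for $\alpha>1$.** Take a smooth partition of unity $(\zeta_s)$ on the simplex, with $\zeta_s=0$ where $\mu(s)\le1/(2|\mathcal S|)$. In the coordinates $(\mu(s'))_{s'\ne s}$, the function $\zeta_sH$ extends by zero to the positive orthant.

Extend it across each coordinate hyperplane in turn by the reflection of Hestenes (1941):
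$$u(y)=\sum_{j=1}^{\ell+1}c_j'u(-jy)\quad(y<0),\qquad\text{where }\sum_jc_j'(-j)^i=1\quad(0\le i\le\ell).$$
Derivatives up to order $\ell$ match at $y=0$, so the $C^\alpha$ norm grows by at most a constant factor. Sum over $s$. By continuity from the interior, the symmetric part of $DG(\mu_\star)$ is at least $\tau$. Hölder continuity of $DG$ now gives property 1.

In both cases, $H(x)$ is a known term plus a bounded number of values of $H$ at known points of the simplex, with known bounded coefficients. Estimating each value gives property 2. ∎

### C.1. Proof of Theorem 5.1

We may assume that $n$ is large. Take $p=\lceil4\alpha\rceil+8$ and $q=4\alpha$. By Proposition 3.1, outside an event of probability $2\exp(-cn^{2\kappa})$,
$$|\hat\mu-\mu_\star|\le\delta/2,\qquad|\hat\Psi-\Psi(\mu_\star)|\le\delta.$$
Condition on such an outcome, and write $B=B(\hat\mu,\delta)$. Every point at which $Z$ is evaluated lies in $B(\mu_\star,2\delta)$, where $|G|\le C\delta$.

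**Step 1: mean of $Y$.** Put $G_h(x)=\int\varphi(u)G(x-hu)du$. Given $(X,\Omega)$, the factors $\mathcal E$, $\det\mathsf D$ and $Z_n^\Psi(X)$ are independent. The Poisson generating function gives
$$\mathbb E[\mathcal E\mid X,\Omega]=e^{i\langle\Omega,\mathbb E[g_1\mid X]\rangle/h}=e^{i\langle\Omega,G_h(X)\rangle/h}+O(m^{-p}/h).$$
The columns of $\mathsf D$ are conditionally independent, with means $\partial_jG_h(X)+O(n^{-p}/h)$, and the determinant is multilinear. Both $(\delta/h)^d$ and $1/h$ are at most $n$, so the errors total $O(n^{2-p/4})$. Integrating over $(X,\Omega)$,
$$\mathbb EY=\hat\Psi+\int_B(\Psi(x)-\hat\Psi)\,h^{-d}K(G_h(x)/h)\det DG_h(x)\,dx+O(n^{-\alpha}).\tag{7}$$

**Step 2: value of the integral.** On $B(\mu_\star,r_0/2)$, the map $G_h$ is smooth and bounded in $C^\alpha$, and $|G_h-G|\le Ch^\alpha$. It is also $\tau/8$-strongly monotone. For $\alpha=1$ this follows from $\varphi\ge0$. For $\alpha>1$ it follows from $\|DG_h-DG\|\le Ch^{\min(1,\alpha-1)}$. Hence $G_h$ is injective, has positive Jacobian, and has an $8/\tau$-Lipschitz inverse.

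If $|y|\le\tau\delta/32$, then $\langle G_h(x)-y,x-\mu_\star\rangle>0$ on the sphere $|x-\mu_\star|=\delta/2$. By Brouwer's theorem, $G_h(B)$ contains $B_0=B(0,\tau\delta/32)$.

After a change of variables, the integral in (7) equals
$$\int_{G_h(B)}f(y)\,h^{-d}K(y/h)\,dy,\qquad f=\Psi\circ G_h^{-1}-\hat\Psi.$$
The function $f$ is bounded. Its $C^\alpha$ norm on $B_0$ is bounded too, by the formula $D(G_h^{-1})=(DG_h)^{-1}\circ G_h^{-1}$ and the chain rule.

On $B_0$, replace $f$ by its Taylor polynomial of degree $\ell$ at $0$. The error in the integral is at most $Ch^\alpha\int|y|^\alpha|K(y)|dy$. Contributions from outside $B_0$ are smaller than any power of $1/n$, because $K$ is Schwartz and $\delta/h\ge n^\kappa$. The moment conditions on $K$ leave $f(0)+O(h^\alpha)$. Finally $|G_h^{-1}(0)-\mu_\star|\le Ch^\alpha$, so
$$|\mathbb EY-\Psi(\mu_\star)|\le Ch^\alpha.\tag{8}$$

**Step 3: size of $Y$.** Condition on $(X,\Omega)$ and put $t_j=\langle\Omega,g_j\rangle/(\bar Nh)$. For large $n$ we have $|t_j|\le1$, and $\mathbb E|g_j|^2\le C(\delta^2+1/m)\le C/m$. Therefore
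$$\mathbb E|\mathcal E|^q=\exp\Big(\bar N\,\mathbb E\big[(1+t_1^2)^{q/2}-1\big]\Big)\le\exp\Big(\frac C{m\bar Nh^2}\Big)\le n^{Cc_0}.$$
This $C$ does not depend on $c_0$. Choose $c_0$ so that $\|\mathcal E\|_{L^q}\le n^\kappa$.

Each column of $\mathsf D$ has $L^q$ norm at most $C\delta/h$, and $\|Z_n^\Psi(X)-\hat\Psi\|_{L^q}\le C\delta$. Hadamard's inequality and conditional independence give
$$\|Y-\Psi(\mu_\star)\|_{L^q}\le C\delta(\delta/h)^{2d}n^\kappa\le Cn^{-3/8}(\log n)^d\le Cn^{-1/4}.\tag{9}$$

**Step 4: projection and budget.** Let $\Pi$ project onto $\mathcal P(\mathcal A)$, and let $\Pi'$ project onto its affine hull. Both are $1$-Lipschitz and fix $\Psi(\mu_\star)$, and they agree within distance $\pi_0$ of that point. By (9),
$$\mathbb E|\Pi Y-\Pi'Y|\le2\pi_0^{1-q}\,\mathbb E|Y-\Psi(\mu_\star)|^q\le Cn^{-\alpha}.$$
Since $\Pi'$ is affine, (8) shows that the action law $\mathbb E\Pi Y$ is within $Ch^\alpha$ of $\pi_\star(\cdot|s)$.

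Unless $N>2\bar N$, the algorithm uses $O(n)$ probes. Reset counts are geometric, so it uses at most $C'n$ calls except with probability $O(\exp(-cn^{3/4}))$. Stop it at $C'n$ calls, returning any action, and rescale $n$. Proposition 3.2 gives the exploitability bound.

For the population, repeat the proof with $\Psi(\mu)=\mu$, $\hat\Psi=\hat\mu$, and $\mu_{\min}$ in place of $\pi_0$. ∎

## D. Lower bounds

Label two states $0,1$ and one action $1$, and let $\nu$ be uniform. For $f,g:[0,1]\to[0,1]$, define a game by
$$\mathsf P(1|s,a,\mu)=f(\mu(1))=1-\mathsf P(0|s,a,\mu),\qquad\mathsf r(s,a,\mu)=g(\mu(1))\mathbf 1\{a=1\}.$$
The chain mixes in one step, so A-3 holds. A-2 holds whenever $\sqrt2\|f'\|_\infty\le1-\tau$. The number $\mu_\star(1)$ is the fixed point of $f$, and
$$\pi_\star(1|s)=\varsigma\big(g(\mu_\star(1))\big),\qquad\varsigma(y)=\frac{e^{y/\eta}}{e^{y/\eta}+|\mathcal A|-1}.$$

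Write $\mathbb P_t$ for the case $f\equiv t$, with $g$ fixed. Step outcomes are then independent $t$-coins, and nothing else reveals $t$. An event decided within $n$ calls therefore has probability
$$P(t)=\sum_{j=0}^nc_jt^j(1-t)^{n-j},\qquad c_j\ge0.\tag{10}$$
Moreover, $\lambda_{\pi,\mu}=\mu_\star$ for all $(\pi,\mu)$. For $t\ge1/3$, identity (12) below and Pinsker's inequality give
$$\phi(\pi,\mu)\ge\tfrac23\eta\,\big|\pi(1|1)-\varsigma(g(t))\big|^2.\tag{11}$$

**Lemma D.1.** *If $P$ has the form (10), $k\ge1$ and $n\ge144k$, then on $[1/3,2/3]$,*
$$|P^{(k)}|\le(e^3\sqrt{kn})^k\max_{[0,1]}P.$$

*Proof.* Let $z=x+iy$ with $x\in[1/4,3/4]$. Then $S=|z|+|1-z|\le1+3y^2$, and
$$|P(z)|\le S^nP(|z|/S)\le e^{3ny^2}\max_{[0,1]}P.$$
Apply Cauchy's estimate on a circle of radius $\sqrt{k/n}\le1/12$, and use $k!\le k^k$. ∎

### D.1. Proof of Theorem 6.1(a)

Take $g(x)=|x-1/2|$ and $f\equiv t\in[0,1]$. Submit state $1$ repeatedly. Let $P(t)$ be the probability that more than $T\theta_0$ of the first $T$ answers are action $1$, where $\theta_0=\varsigma(0)=1/|\mathcal A|$.

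For $Z\sim\operatorname{Bin}(T,\theta)$, the derivative of $\mathbb P(Z>T\theta_0)$ at $\theta=\theta_0$ is
$$\frac{\mathbb E(Z-T\theta_0)_+}{\theta_0(1-\theta_0)}\ge c\sqrt T.$$
By exactness, for all small $h>0$,
$$P(\tfrac12+h)+P(\tfrac12-h)-2P(\tfrac12)\ge c\sqrt T\,h.$$

Suppose $\sup_t\mathbb P_t(N_T>n)\le\vartheta/\sqrt n$ for all $n\ge n_0$, where $n_0\ge288$. Put $n_j=4^jn_0$. Split $P=P_{-1}+\sum_{j\ge0}P_j$ according to the events $\{N_T\le n_0\}$ and $\{n_j<N_T\le4n_j\}$.

Each $P_j$ with $j\ge0$ has the form (10) with degree $4n_j$, and is at most $\vartheta/\sqrt{n_j}$. By Lemma D.1, its second difference is at most $C\vartheta n_j^{-1/2}\min(1,n_jh^2)$. These bounds sum to at most $C\vartheta h$. The polynomial $P_{-1}$ contributes $O(h^2)$. Letting $h\to0$ gives $\vartheta\ge c\sqrt T$. ∎

### D.2. Proof of Theorem 6.1(b)

Take $g(x)=x$ and submit state $1$. Before the first answer, let $x_1,x_2,\dots$ be the values of $\mu(1)$ used in step calls, and let $o_1,o_2,\dots\in\{0,1\}$ be the outcomes. There are at most $N_1$ of them.

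Under $\mathbb P_{1/2}$, only countably many numbers have positive probability of being some $x_i$. Choose $t\in[1/3,2/3]$ outside this set. The laws of any fixed number of steps under $\mathbb P_t$ and $\mathbb P_{1/2}$ are equivalent. Hence, $\mathbb P_t$-almost surely, no $x_i$ equals $t$.

Let $\chi_j(x)=(1-(x-t)^2)^j$. For fixed $j$ and small $\epsilon>0$, the function $f=t+\epsilon\chi_j$ defines a game in $\mathcal G_\alpha$, with fixed point $t+\epsilon+O(\epsilon^2)$. By exactness, the probability of answering $1$ changes by $\varsigma'(t)\epsilon+O(\epsilon^2)$.

The stream answers almost surely in both games. The likelihood ratio of its transcript is
$$\mathcal L=\prod_i(1+\epsilon\xi_i),\qquad\xi_i=\chi_j(x_i)\frac{o_i-t}{t(1-t)}.$$
The change in probability is therefore at most $\mathbb E_t(1-\mathcal L)_+$. Put $\Sigma=(\sum_i\xi_i^2)^{1/2}$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
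$$(1-\mathcal L)_+\le\epsilon\Big|\sum_i\xi_i\Big|+\min(1,\epsilon^2\Sigma^2)\le\epsilon\Big|\sum_i\xi_i\Big|+\epsilon\Sigma.$$

Under $\mathbb P_t$, the $\xi_i$ are martingale differences with $|\xi_i|\le3\chi_j(x_i)$. The inequality of Davis (1970) states that $\mathbb E\sup_k|\sum_{i\le k}\xi_i|\le C\,\mathbb E\Sigma$ with $C$ absolute. Dividing by $\epsilon$ and letting $\epsilon\to0$ gives
$$0<\varsigma'(t)\le C\,\mathbb E_t\Big(\sum_i\chi_j(x_i)^2\Big)^{1/2}\qquad\text{for every }j.$$
The variable on the right is at most $\sqrt{N_1}$, and it tends to zero almost surely as $j\to\infty$. If $\mathbb E_t\sqrt{N_1}$ were finite, dominated convergence would give a contradiction. ∎

### D.3. Proof of Theorem 6.2

Let $k=\lceil\alpha\log_2n\rceil$ and $h=1/(e^3\sqrt{kn})$. Define $g$ by
$$\varsigma(g(x))=\varsigma(\tfrac12)+c_1h^\alpha\cos\big(\pi(x-\tfrac12)/h\big).$$
For a small $c_1$ independent of $n$, every game with this $g$ and $f\equiv t$ lies in $\mathcal G_\alpha$.

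Let $P(t)$ be the probability that the sampler answers $1$ at state $1$. Consider the points $t_j=1/2+jh$ for $0\le j\le k$. They lie in $[1/2,2/3]$ when $n$ is large.

By Lemma D.1, the $k$-th finite difference of $P$ on these points is at most $1$ in absolute value. That of $\varsigma\circ g$ has absolute value $2^kc_1h^\alpha$. The absolute coefficients of the finite difference sum to $2^k$, so
$$\max_j|P(t_j)-\varsigma(g(t_j))|\ge c_1h^\alpha-2^{-k}\ge c(n\log n)^{-\alpha/2}.$$
Inequality (11) gives the exploitability bound. ∎

**Remark D.2.** Suppose an algorithm must output an explicit policy after $n$ calls. Take $g(x)=x$ and $t\in\{1/2,\,1/2+1/(8\sqrt n)\}$. By Pinsker's inequality, the two transcript laws are within $1/4$ in total variation. The two equilibrium policies differ by $c/\sqrt n$. By (11), the expected exploitability is at least $c/n$ in one of the two games.

## E. Technical Lemmata

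**Lemma E.1.** *The maps $\theta\mapsto Q[\theta]$ and $(\mu,\theta)\mapsto\mu\mathsf P[\theta]^M$ are smooth and have polynomial Lipschitz constants. Consequently $G$, $Q_\mu$ and $\pi_\mu$ have polynomial Lipschitz constants in $\mu$, and bounded $C^\alpha$ norms on $\mathcal G_\alpha$.*

*Proof.* The right side of (1) is smooth, and its derivative in $Q$ has sup-norm at most $\gamma$. The implicit function theorem gives smoothness near the compact set $\Theta$. The contraction property gives
$$\|Q[\theta]-Q[\theta']\|_\infty\le\frac{1+\bar Q}{1-\gamma}\|\theta-\theta'\|_1.$$
The softmax at temperature $\eta$ is $2/\eta$-Lipschitz from $\ell_\infty$ to $\ell_1$. Telescoping a difference of $M$-th powers of stochastic matrices costs a factor $M$. Compose these maps with $F$. ∎

### E.1. Proof of Proposition 3.1

Let $\|X\|_{\rm sg}=\inf\{c>0:\mathbb Ee^{X^2/c^2}\le2\}$, which is a norm. All constants in this proof are polynomial.

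By A-2, the map $\mu\mapsto\mu-\beta G(\mu)$ contracts by the factor $\varrho$. The iterates are convex combinations of distributions, so they remain in the simplex. By Lemma E.1,
$$|\hat\mu_I-\mu_\star|\le\sqrt2\varrho^I+C\sum_{i=1}^I\varrho^{I-i}\,\|\theta_i-F(\hat\mu_{i-1})\|_1.$$
Apply Hoeffding's inequality to each coordinate, conditionally on the past. The $i$-th sampling error then has sub-Gaussian norm at most $C(n\varrho^{I-i})^{-1/2}$. The whole right side has norm at most
$$Cn^{-1/2}\sum_{j\ge0}\varrho^{j/2}\le C'n^{-1/2},$$
since $1/(1-\varrho)\le2\Lambda^2/\tau^2$. Lemma E.1 and the final batch give the same bound for $\hat Q$. The number of probes is at most $n/(1-\varrho)+I+n\le Cn$. ∎

### E.2. Proof of Proposition 3.2

Let $\Delta$ be the sum in parentheses in the statement. Put $\lambda=\lambda_{\pi,\mu}$ and $\mathsf P_\star=\mathsf P_{\mu_\star}^{\pi_\star}$. The vector
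$$w=\lambda-\lambda\mathsf P_\star=\lambda(\mathsf P_\mu^\pi-\mathsf P_\star)$$
has sum zero and satisfies $\|w\|_1\le C\Delta$. By A-3, $\lambda-\mu_\star=\sum_{t\ge0}w\mathsf P_\star^t$ has norm at most $C\Delta$. Lemma E.1 then gives $\max_s|\pi(\cdot|s)-\pi_\lambda(\cdot|s)|\le C\Delta$.

Let $V$ be the optimal value against $\lambda$. Since $\eta\log\pi_\lambda(a|s)=Q_\lambda(s,a)-V(s)$, equation (1) telescopes along a trajectory of $\pi$ started from $\lambda$ and gives
$$\phi(\pi,\mu)=\eta\,\mathbb E\sum_{t\ge0}\gamma^t\operatorname{KL}\big(\pi(\cdot|s_t)\,\|\,\pi_\lambda(\cdot|s_t)\big).\tag{12}$$
Relative entropy is at most the $\chi^2$ divergence, and $\pi_\lambda\ge\pi_0$. Each divergence in (12) is therefore at most $C\Delta^2/\pi_0$, which proves the claim. ∎
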